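# Exact worst-case exponents for online outcome weighted learning with varying Gaussians and hinge-type losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case excess value of regularized online outcome weighted learning with step size, Gaussian bandwidth and regularization of orders $t^{-\alpha}$, $t^{-\beta}$ and $t^{-\gamma}$. The loss is of hinge type, the conditional mean outcomes are Hölder smooth, and Tsybakov and geometric noise conditions hold. The marginals need not have densities and converge polynomially in the dual of a Hölder space. We determine the best rate exponent over these schedules. It is approached with constant regularization and does not improve with smoothness beyond Lipschitz. In dimension $n\ge2$ with $\alpha+\gamma<1$, there is no polynomial rate at all when $0<\gamma\le n\beta$. If, in addition, no Tsybakov condition is imposed and the marginals converge fast enough, we find the exponent of each schedule with $\gamma>0$ and $\alpha+\gamma<1$, for the hinge and generalized DWD losses. In this setting the hinge rate of Yang, Fan and Xiang is exact for their schedule, while the DWD loss can be polynomially slower.

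**Keywords:** online learning, outcome weighted learning, varying Gaussian kernels, non-identical distributions, lower bounds.

## §1 Introduction

An individualized treatment rule (ITR) assigns a treatment according to a patient's covariates. Outcome weighted learning (OWL) [20] estimates the best rule by solving a weighted classification problem. For data that arrive sequentially from a changing population, Yang, Fan and Xiang [19] proposed a regularized online OWL (ROOWL) algorithm in which both the Gaussian bandwidth and the regularization parameter decay. Their analysis builds on online learning with varying Gaussians [4, 6, 16] and with non-identical distributions [5]. For the hinge and generalized DWD losses they state the same rate, whose exponent is below $1/5$.

Faster rates are known for batch methods with i.i.d. data, both for Gaussian support vector machines [3, 9, 12, 14] and for OWL [17]. These upper bounds do not say what the online recursion can achieve. Minimax lower bounds such as those in [1] do not settle this either, since they do not depend on the loss or the schedule. We therefore prove lower bounds for the recursion itself and match them from above.

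The paper makes three contributions. First, for hinge-type losses we find the best worst-case exponent over polynomial schedules, including the unregularized ones, for every speed of convergence of the marginals. A constant regularization parameter is optimal. Second, in dimension $n\geq 2$ and in the range $\alpha+\gamma<1$ used in [19], the exponent is discontinuous at $\gamma=0$. Slowly decaying regularization destroys uniform consistency, even when one treatment is best for every patient. Third, in the same range with $\gamma>0$, without a Tsybakov condition and for fast converging marginals, we compute the exponent of each schedule for the hinge and DWD losses. The two formulas differ.

Section 2 describes the algorithm, and Section 3 states the assumptions and results. The proofs are in Section 4. Section 5 discusses what remains open.

## §2 Methodology

Let $X\in\mathcal X=[-1,1]^n$. The treatment $A\in\{\pm1\}$ is independent of $X$, with $\varrho=P(A=1)\in(0,1)$, and the outcome satisfies $0<R\le M$. Put
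$$\bar p(x)=\mathbb E[R\mid X=x,A=1],\qquad \bar q(x)=\mathbb E[R\mid X=x,A=-1],\qquad f^*=\bar p-\bar q .$$
The optimal ITR is $\mathcal D^*=\operatorname{sign}f^*$, where $\operatorname{sign}0=1$. The excess value of the rule $\operatorname{sign}f$ is
$$\operatorname{Ex}(f)=\mathcal V(\mathcal D^*)-\mathcal V(\operatorname{sign}f)=\int_{\mathcal X}|f^*|\,I(\operatorname{sign}f\ne\mathcal D^*)\,dP_{\mathcal X}.$$

**Definition 1.** A convex nonincreasing function $\phi:\mathbb R\to\mathbb R_+$ is of *hinge type* if $\{u:\phi(u)=1-u\}=(-\infty,u_0]$ for some $u_0>0$.

The hinge loss $\phi_h(u)=(1-u)_+$ has $u_0=1$. The generalized DWD loss $\phi_{dwd}$ with index $d>0$ has $u_0=d/(d+1)$ and equals $d^d(d+1)^{-d-1}u^{-d}$ for $u>u_0$. We write $\chi=-\phi'_-$. This function is nonincreasing, equals $1$ on $(-\infty,u_0]$ and tends to $0$ at $+\infty$.

The observations $(x_t,a_t,r_t)$ are independent. They share the conditional law $P_x$ of $(A,R)$ given $X=x$, while $x_t$ has law $P^{(t)}_{\mathcal X}$. Set
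$$Y_t=\frac{a_tr_t}{a_t\varrho+(1-a_t)/2},\qquad \widetilde M=\frac M{\min\{\varrho,1-\varrho\}},\qquad K_\sigma(x,u)=e^{-|x-u|^2/(2\sigma^2)} .$$
Then $|Y_t|\le\widetilde M$ and $\mathbb E[Y_t\mid x_t]=f^*(x_t)$.

**Definition 2** ([19]). The ROOWL algorithm starts from $f_1=0$ and computes
$$f_{t+1}=(1-\eta_t\lambda_t)f_t+\eta_tY_t\,\chi(a_tf_t(x_t))\,K_{\sigma_t}(x_t,\cdot).\tag{1}$$

A *schedule* $S$ is a choice
$$\eta_t=\eta_1t^{-\alpha},\qquad\sigma_t=t^{-\beta},\qquad\lambda_t=\lambda_1t^{-\gamma}$$
with $\alpha,\beta,\eta_1,\lambda_1>0$, $\eta_1\lambda_1<1$ and $0\le\gamma\le\infty$. The step-size conditions of [19] imply $\eta_1\lambda_1<1$. We have added the endpoints $\gamma=0$ and $\gamma=\infty$, the latter meaning $\lambda_t=0$. Throughout, $\nu=\min\{1,\alpha+\gamma\}$.

## §3 Main results

### 3.1 Assumptions

Fix $b>0$, $0<\zeta\le1$, $s\ge\zeta$ and $\tau,\xi\ge0$. For $L\ge1$, let $\mathcal P_L$ be the class of problems satisfying the following four assumptions.

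**Assumption 1.** $\|P^{(t)}_{\mathcal X}-P_{\mathcal X}\|_{(C^\zeta(\mathcal X))^*}\le Lt^{-b}$ for all $t$.

**Assumption 2.** $\|P_x-P_u\|_{(C^\zeta)^*}\le L|x-u|^\zeta$ for all $x,u$. Moreover, $\|\bar p\|_{C^s},\|\bar q\|_{C^s}\le L$ and $\bar p,\bar q\ge1/L$.

For $s=\zeta$, Hölder bounds on $\bar p,\bar q$ already follow from the first condition, which is the one in [19]. The bound $1/L$ is used only for the DWD upper bound in Theorem 3.

**Assumption 3.** $P_{\mathcal X}(|f^*|\le r)\le Lr^\tau$ for all $r>0$.

**Assumption 4.** $P_{\mathcal X}(\Delta\le r)\le Lr^\xi$ for all $r>0$, where $\Delta(x)=\inf\{|x-u|:\mathcal D^*(u)\ne\mathcal D^*(x)\}$.

Assumption 3 is void for $\tau=0$. Assumption 4 is equivalent to the geometric noise condition of [16, 19] for the hinge loss with $\xi_1=\xi$, and we use this version for every loss. Put
$$\omega=\min\{s,1\},\qquad\kappa=\xi+\omega .$$
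Since $|f^*|\le C\Delta^\omega$, Assumption 3 implies Assumption 4 with exponent $\omega\tau$. We therefore assume $\xi\ge\omega\tau$ without loss of generality.

**Definition 3.** The *exponent* $\theta(S)$ is the supremum of all $\theta\ge0$ such that, for every $L$,
$$\sup_{\mathcal P_L}\mathbb E\operatorname{Ex}(f_{T+1})=O(T^{-\theta}).$$

### 3.2 Learning rates

**Theorem 1.** *Let $\phi$ be of hinge type. Every schedule satisfies*
$$\theta(S)\le\Big(\min\Big\{\kappa\beta,\ \frac{1+\tau}{2+\tau}(\nu-n\beta),\ b-\zeta\beta,\ (1+\tau)\alpha\Big\}\Big)_+ .$$
*Equality holds if $\gamma=0$, $\alpha<1$ and $\lambda_1\ge\widetilde M/u_0$.*

**Corollary 1.** *For every loss of hinge type,*
$$\sup_S\theta(S)=\min\Big\{\frac{\kappa(1+\tau)}{\kappa(2+\tau)+n(1+\tau)},\ \frac{\kappa b}{\kappa+\zeta}\Big\},$$
*and the supremum is unchanged if it is restricted to $\gamma=0$.*

**Remark 1.** The first term is the exponent of the known upper bound for batch Gaussian SVMs with margin-noise exponent $\kappa$ and i.i.d. data [12, Section 8.3], [3]. The last online iterate approaches it when $b$ is large enough and never exceeds it. For $s\ge1$ neither term depends on $s$.

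These limits belong to the algorithm. Other methods benefit from higher smoothness [1] or from further margin conditions [2].

In the equality case of Theorem 1, the iterates stay where the loss is affine, and (1) is a recursive kernel rule of the kind introduced in [18]. That strong regularization linearizes the hinge loss is known [15], and rates for batch kernel rules under a margin condition appear in [8]. Corollary 1 shows that no schedule improves on the exponent of this rule. The next theorem shows that a small departure from it can be costly.

**Theorem 2.** *Let $\phi$ be of hinge type, $n\ge2$, $\gamma>0$ and $\alpha+\gamma<1$. There are $c>0$ and a conditional law that does not depend on $x$, with $f^*>0$, having the following property. For every large $T$, i.i.d. sampling from some marginal gives*
$$\mathbb E\operatorname{Ex}(f_{T+1})\ge c\min\{1,\lambda_T(\sigma_T\log T)^{-n}\}.$$
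*In particular, $\theta(S)\le(\gamma-n\beta)_+$.*

**Theorem 3.** *Let $n\ge2$, $\tau=0$, $\gamma>0$ and $\alpha+\gamma<1$. For $\phi\in\{\phi_h,\phi_{dwd}\}$ put*
$$\kappa_{\phi_h}=\kappa,\qquad\kappa_{\phi_{dwd}}=\min\{\kappa,2s\},\qquad\Theta=\big(\min\{\alpha,\ \gamma-n\beta,\ \kappa_\phi\beta\}\big)_+ .$$
*Then $\theta(S)\le\Theta$, with equality whenever $b\ge\Theta+\gamma+\zeta\beta$.*

**Corollary 2.** *Let $n\ge2$, $\tau=0$, $b\ge5/4$ and $\phi\in\{\phi_h,\phi_{dwd}\}$. The supremum of $\theta(S)$ over schedules with $\gamma>0$ and $\alpha+\gamma<1$ is $\kappa_\phi/(2\kappa_\phi+n)$. For the DWD loss with $2s<\kappa$, it is strictly smaller than the supremum for $\gamma=0$.*

**Remark 2.** Corollary 3 of [19], with $\xi_1=\xi$, uses
$$(\alpha,\beta,\gamma)=\frac{(4n+6\xi,\ 2,\ 2n+2\xi)}{7n+10\xi},\qquad b>\frac{5n+4\xi+2\zeta}{7n+10\xi}.$$
For $n\ge2$, Theorem 3 applies throughout this range of $b$. The exact exponent is $2\xi/(7n+10\xi)$ for the hinge loss and $\min\{2\xi,4s\}/(7n+10\xi)$ for the DWD loss.

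The examples behind both values have $f^*\ge c>0$ everywhere, so they satisfy the separation hypothesis of that corollary. Taking $s=\zeta$, we see that its DWD bound cannot hold uniformly under that hypothesis when $\xi>2\zeta$. The argument in [19] sets $\xi_2=0$ in the geometric noise condition. Separation justifies this for the hinge target, but not for the DWD target, which varies with $\bar p/\bar q$.

**Table 1.** Exponents for $n\ge2$, $\tau=0$ and $b\ge5/4$, with $\kappa'=\min\{\kappa,2s\}$.

| | $\phi_h$ | $\phi_{dwd}$ |
|---|---|---|
| Stated in [19] | $\frac{2\xi}{7n+10\xi}$ | $\frac{2\xi}{7n+10\xi}$ |
| Exact, for the schedule of [19] | $\frac{2\xi}{7n+10\xi}$ | $\frac{\min\{2\xi,4s\}}{7n+10\xi}$ |
| Supremum over $\gamma>0$, $\alpha+\gamma<1$ | $\frac{\kappa}{2\kappa+n}$ | $\frac{\kappa'}{2\kappa'+n}$ |
| Supremum over all schedules | $\frac{\kappa}{2\kappa+n}$ | $\frac{\kappa}{2\kappa+n}$ |

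## §4 Proofs of main results

The horizon $T$ is large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on anything fixed before $T$. A quantity is *negligible* if it has a deterministic bound that is $O(T^{-m})$ for every $m$.

### 4.1 Preliminary lemmas

Write $K_t=K_{\sigma_t}$, $\ell_t=\eta_t\lambda_t\le t^{-\nu}$ and $\Pi_{t,T}=\prod_{j=t+1}^T(1-\ell_j)$. Then
$$f_{T+1}=\sum_{t\le T}\eta_t\Pi_{t,T}Y_t\chi(a_tf_t(x_t))K_t(x_t,\cdot).\tag{2}$$
Let $D=\infty$ if $\alpha+\gamma<1$, $D=\eta_1\lambda_1$ if $\alpha+\gamma=1$, and $D=0$ if $\alpha+\gamma>1$. Put
$$N=\lfloor T^\nu/2\rfloor,\qquad T_0=T-\lceil T^\nu\log^2T\rceil .$$

For $T-N<t\le T$ we have $\Pi_{t,T}\asymp1$. If $D<\infty$, then $\Pi_{t,T}\asymp(t/T)^D$. If $D=\infty$, then $\Pi_{t,T}\le e^{-c(T-t)/T^\nu}$, so the terms of (2) with $t\le T_0$ are negligible; also $T_0/T=1-O(T^{-c})$. Summation gives, for $p\in\mathbb R$ and $j\in\{1,2\}$,
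$$\sum_{t\le T}t^{-p}\Pi_{t,T}^j\lesssim(T^{\nu-p}+T^{-jD})\log(2T),\tag{3}$$
where $T^{-\infty}=0$. The sum is of exact order $T^{\nu-p}$ if $\nu-p>-jD$.

For $Z\subset\mathcal X$, let $\|\cdot\|_t$ be the norm of the reproducing kernel Hilbert space of $K_t$ on $Z$. Functions on the first coordinate axis are regarded as functions of one variable.

**Lemma 1 (Gaussian norms).** *(i) We have $\|g\|_{t+1}^2\le(1+1/t)^{n\beta}\|g\|_t^2$. If $Z$ lies on a line, $n$ can be replaced by $1$.*

*(ii) Let $Z\subset[-H,H]e_1$ have $k+1$ points, where $H\le\sigma_t$. Then every smooth $g$ satisfies*
$$\|g\|_t\le C_k\max_{j\le k}\sigma_t^j\sup_{[-H,H]}|g^{(j)}|.$$
*Every $y\in\mathbb R^Z$ has an extension to the axis whose $k$-th derivative is bounded by $C_k\sigma_t^{-k}\|y\|_t$.*

*Proof.* Part (i) is the inclusion inequality of [13]; see also [19, Lemma 7].

For (ii), rescale to $\sigma_t=1$ and let $p$ be the polynomial interpolating $e^{u^2/2}g(u)$ on $Z$. By Newton's formula, its coefficients are at most $C_k\max_{j\le k}\sup|g^{(j)}|$. The functions $u^je^{-u^2/2}/\sqrt{j!}$ are orthonormal [13], so $p(u)e^{-u^2/2}$ is an interpolant with the required norm. For the last claim, take the extension of minimal norm and differentiate the reproducing formula. □

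The conditional risk satisfies
$$\Phi_x(u):=\bar p(x)\phi(u)+\bar q(x)\phi(-u)\ \ge\ \bar p(x)+\bar q(x)-f^*(x)u,\tag{4}$$
with equality for $|u|\le u_0$. Define
$$\mathcal E_Z(g)=\int_Z\Phi_x(g(x))\,dP_{\mathcal X},\qquad J_t(g)=\mathcal E_Z(g)+\tfrac{\lambda_t}2\|g\|_t^2 .$$
Let $J^{(t)}_t$ be the same functional with $P^{(t)}_{\mathcal X}$ in place of $P_{\mathcal X}$. With $\mathcal E^*=\int\min_u\Phi_x(u)\,dP_{\mathcal X}$, inequality (4) gives the usual comparison
$$u_0\operatorname{Ex}(f)\le\mathcal E_{\mathcal X}(f)-\mathcal E^*.\tag{5}$$

**Lemma 2 (One-step iteration).** *Let $\tilde f_{t+1}$ be the right side of (1) with its last term multiplied by $I(x_t\in Z)$. Let $g$ depend only on the first $t-1$ observations, and let $\mathbb E_t$ denote expectation given them. Then*
$$\begin{aligned}\mathbb E_t\|\tilde f_{t+1}-g\|_t^2\le{}&(1-\ell_t)\big\{\|f_t-g\|_t^2-2\eta_t[J_t^{(t)}(f_t)-J_t^{(t)}(g)]\big\}\\&+\ell_t^2\|g\|_t^2+C\eta_t^2P^{(t)}_{\mathcal X}(Z)\big(1+\lambda_t\sup\nolimits_Z|g|\big).\end{aligned}$$

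*Proof.* Put $c_t=\eta_tY_t\chi(a_tf_t(x_t))I(x_t\in Z)$. The squared norm equals
$$(1-\ell_t)\|f_t-g\|_t^2+\ell_t\|g\|_t^2-\ell_t(1-\ell_t)\|f_t\|_t^2+2c_t\big[(1-\ell_t)(f_t-g)(x_t)-\ell_tg(x_t)\big]+c_t^2 .$$
By convexity,
$$c_t(f_t-g)(x_t)\le-\eta_t|Y_t|\,[\phi(a_tf_t(x_t))-\phi(a_tg(x_t))]\,I(x_t\in Z).$$
Taking expectations proves the lemma. □

### 4.2 Upper bounds

**Proposition 1.** *Let $\phi$ be of hinge type, $\gamma=0$, $n\beta<\alpha<1$ and $\lambda_1\ge\widetilde M/u_0$. With $\sigma=\sigma_T$, uniformly on $\mathcal P_L$,*
$$\mathbb E\operatorname{Ex}(f_{T+1})\lesssim(\sigma\log T)^\kappa+(N\sigma^n)^{-\frac{1+\tau}{2+\tau}}\log^2T+T^{-b}\sigma^{-\zeta}.$$

*Proof.* Induction gives $|f_t|\le\widetilde M/\lambda_1\le u_0$, so $\chi=1$ in every term of (2). Up to a positive factor and a negligible error, $f_{T+1}$ is therefore
$$\hat f=\sum_{T_0<t\le T}p_tY_tK_t(x_t,\cdot),$$
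with probability weights $p_t\lesssim1/N$ and bandwidths $\sigma_t\in[\sigma,2\sigma]$. The mixture $\bar P=\sum p_tP^{(t)}_{\mathcal X}$ is within $CT^{-b}$ of $P_{\mathcal X}$ in $(C^\zeta)^*$. Let $\delta=(N\sigma^n)^{-1/(2+\tau)}$ and
$$m(x)=\sum_tp_t\int|f^*|K_t(\cdot,x)\,dP^{(t)}_{\mathcal X},\qquad U(x)=\int_{|f^*|\le\delta}K_{2\sigma}(\cdot,x)\,d\bar P .$$

The set $\{\Delta\le\sigma\log T\}$ contributes $O((\sigma\log T)^\kappa)$ to the excess value. At any other point, $\mathcal D^*(x)\hat f(x)$ has mean $m(x)$ up to a negligible error. Its summands are $O(1/N)$, and its variance is $O((m(x)/\delta+U(x))/N)$. Outside the deterministic set
$$\mathcal B=\{x:m(x)<(N\delta)^{-1}\log^2T+\delta U(x)\},$$
Bernstein's inequality thus bounds the probability of a wrong sign by $e^{-cN\delta m(x)}\le e^{-c\log^2T}$.

It remains to treat $\mathcal B$. Take a maximal $\sigma$-separated subset $\{u_i\}$ of $\mathcal B$. It has $O(\sigma^{-n})$ points, and $\sum_iK_{2\sigma}(\cdot,u_i)\le C$. The function
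$$\varphi(x)=\min\{1,(2-\min\nolimits_i|x-u_i|/\sigma)_+\}$$
equals $1$ on $\mathcal B$, is at most $e^2\sum_iK_\sigma(\cdot,u_i)$, and satisfies $\|\varphi|f^*|\|_{C^\zeta}\lesssim\sigma^{-\zeta}$. Hence
$$\int_{\mathcal B}|f^*|\,dP_{\mathcal X}\lesssim\sum_im(u_i)+T^{-b}\sigma^{-\zeta}\lesssim\frac{\log^2T}{N\delta\sigma^n}+\delta\bar P(|f^*|\le\delta)+T^{-b}\sigma^{-\zeta}.$$
Finally, $(N\delta\sigma^n)^{-1}=\delta^{1+\tau}$, and
$$\delta\bar P(|f^*|\le\delta)\le\int(2\delta-|f^*|)_+\,d\bar P\lesssim\delta^{1+\tau}+T^{-b}.\qquad\square$$

**Proposition 2.** *Let $\phi\in\{\phi_h,\phi_{dwd}\}$, $\alpha+\gamma<1$ and*
$$\theta_0=\min\{\alpha,\ \gamma-n\beta,\ \kappa_\phi\beta,\ b-\gamma-\zeta\beta\}>0.$$
*Then $\mathbb E\operatorname{Ex}(f_T)\lesssim T^{-\theta_0}\log T$ uniformly on $\mathcal P_L$.*

*Proof.* Take $Z=\mathcal X$ and $\sigma=\sigma_T$.

*Approximation.* As in [14], we smooth the optimal rule. Extend $\mathcal D^*$ to $[-2,2]^n$ by nearest-point projection, and by zero beyond. Convolve it at scale $\sigma$ with a nonnegative Schwartz function of integral one whose Fourier transform has compact support. The result $g_0$ satisfies $|g_0|\le1$ and, on $\mathcal X$,
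$$|g_0-\mathcal D^*|\le C_m(1+\min\{\Delta,1\}/\sigma)^{-m}\quad\text{for every }m.$$
A dyadic decomposition in $\Delta$ gives $\int|f^*||g_0-\mathcal D^*|\,dP_{\mathcal X}\lesssim\sigma^\kappa$. For the hinge loss this integral is $\mathcal E_{\mathcal X}(g_0)-\mathcal E^*$, and we set $g_*=g_0$.

For the DWD loss let $\psi=\log(\bar p/\bar q)/(d+1)$. A minimizer of $\Phi_x$ is $u_0(\mathcal D^*\cosh\psi+\sinh\psi)$, which is bounded. The function
$$g_1=u_0(g_0\cosh\psi+\sinh\psi)$$
is a pointwise convex combination of this minimizer and $-u_0\mathcal D^*e^{-|\psi|}\in[-u_0,u_0]$, with weight $|g_0-\mathcal D^*|/2$ on the latter. By (4), its conditional excess risk is at most $C|f^*||g_0-\mathcal D^*|$.

Extend $\cosh\psi$ and $\sinh\psi$ to compactly supported $C^s$ functions. Convolve them at scale $\sigma$ with a Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. Substituting the results in $g_1$ gives $g_*$ with $|g_*-g_1|\lesssim\sigma^s$ on $\mathcal X$. Since $\Phi_x'$ is Lipschitz,
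$$\Phi_x(g_*)-\min\Phi_x\le2(\Phi_x(g_1)-\min\Phi_x)+C\sigma^{2s}.$$

For both losses, $g_*$ has bounded $L^2(\mathbb R^n)$ norm and spectrum in a ball of radius $C/\sigma$. The Fourier formula for the Gaussian norm gives $\|g_*\|_t^2\lesssim\sigma^{-n}$ for $T/2\le t\le T$. Thus $J_t(g_*)-\mathcal E^*\lesssim T^{-\theta_0}$ in this range.

*Iteration.* By (2), (3) and Lemma 1(i), $\|f_t\|_t\lesssim t^\gamma$. Since $\phi$ is Lipschitz and $\|g\|_{C^\zeta}\lesssim\sigma_t^{-\zeta}\|g\|_t$, Assumption 1 gives
$$|J^{(t)}_t(g)-J_t(g)|\lesssim t^{-b}\sigma_t^{-\zeta}(1+\|g\|_t).$$
Let $T/2\le t\le T$, let $g$ be as in Lemma 2 with $\|g\|_t\lesssim T^\gamma$, and put $V_t=\mathbb E\|f_t-g\|_t^2$. As $t\ell_t\to\infty$, Lemmas 1 and 2 yield
$$V_{t+1}\le(1-\ell_t/2)\big\{V_t-2\eta_t\mathbb E[J_t(f_t)-J_t(g)]+C\eta_tT^{-\theta_0}\big\}.\tag{6}$$
The expression in braces is nonnegative, so the factor in front may be dropped. Define
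$$Q_t=\mathbb EJ_t(f_t)-\mathcal E^*\ge0,\qquad\bar Q_j=\sum_{t=j}^T\eta_tQ_t\Big/\sum_{t=j}^T\eta_t .$$
For $g=g_*$, iterating (6) from $T/2$ gives $V_{T_0}\lesssim T^{\gamma-\theta_0}$. Summing (6) from $T_0$ to $T$ then gives $\bar Q_{T_0}\lesssim T^{-\theta_0}$.

To reach the last iterate we use the device of Shamir and Zhang [11], taking $g=f_j$ with $j\ge T_0$. For $j\le t\le T$, Lemma 1(i) gives $\mathbb EJ_t(f_j)-\mathcal E^*\le(1+T^{-c})Q_j$. Summing (6) from $j$ to $T$ shows that $\bar Q_j\le(1+T^{-c})Q_j+CT^{-\theta_0}$. Therefore, for $j<T$,
$$\bar Q_{j+1}=\bar Q_j+\frac{\eta_j(\bar Q_j-Q_j)}{\sum_{t=j+1}^T\eta_t}\le\bar Q_j+\frac C{T-j}\big(T^{-c}\bar Q_j+T^{-\theta_0}\big).$$
It follows that $Q_T=\bar Q_T\lesssim T^{-\theta_0}\log T$, and (5) completes the proof. □

### 4.3 The hard problems

Given $F:\mathcal X\to[-1,1]$, let $R\in\{r_0,3r_0\}$ with
$$P(R=3r_0\mid X=x,A=a)=(1+aF(x))/2 .$$
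Then $\bar p=r_0(2+F)$, $\bar q=r_0(2-F)$ and $f^*=2r_0F$. Assumption 2 holds with a fixed $L$ whenever $\|F\|_{C^s}$ stays bounded. The conditional variance of $Y_t$ is bounded below by a positive constant.

Each $P_{\mathcal X}$ below is supported on a finite subset of $\{x^{(1)}\ge-1/2\}$ together with the point $x^\circ=-e_1$, which carries the remaining mass. Sampling is i.i.d. except in Proposition 5. We fix $r_0\le M/3$ so small that, surely,
$$\sum_{t\ge1}\eta_t|Y_t|e^{-t^{2\beta}/8}\le u_0/4 .\tag{7}$$

Let $B_{T+1}$ be the part of (2) due to observations at $x^\circ$, restricted to $\{x^{(1)}\ge-1/2\}$. Then $|B_t|\le u_0/4$ for all $t$. If $D=\infty$, then $B_{T+1}$ is negligible. If $D<\infty$, then $|B_{T+1}|\lesssim T^{-D}$, and there is a fixed $t_1$ such that
$$B_{T+1}\le-cT^{-D}\quad\text{on }E_0=\{x_t=x^\circ,\ a_t=-1\text{ for all }t\le t_1\}.\tag{8}$$
Indeed, on $E_0$ the first term is at most $-2cT^{-D}$ and the next $t_1-1$ terms are nonpositive. The rest total at most $CT^{-D}\sum_{t>t_1}t^De^{-t^{2\beta}/8}$. When $D=\infty$, let $E_0$ be the sure event.

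**Lemma 3 (Affine regime).** *Let $v,w>0$, $\delta=T^{-v}$ and $\mu=T^{-w}$. Suppose that the atoms other than $x^\circ$ form a set $Z$ with $|Z|\le T^C$ and total mass $\mu$, on which $|F|\lesssim\delta$. Suppose also that*
$$\mathbb E[K_t(x_t,z)I(x_t\in Z)]\lesssim\mu t^{-\rho}\qquad(t\le T,\ z\in Z),$$
*where $\nu-\alpha-\rho<v+w$ and $\nu-2\alpha-\rho<w$. Put*
$$\Lambda_{t+1}=\sum_{j\le t}\eta_j\Pi_{j,t}Y_jI(x_j\in Z)K_j(x_j,\cdot).$$
*With probability tending to one, $f_{T+1}=\Lambda_{T+1}+B_{T+1}$ on $Z$. Moreover, on $Z$,*
$$|\mathbb E\Lambda_{T+1}|\lesssim\delta\mu(T^{\nu-\alpha-\rho}+T^{-D})\log T,\qquad\operatorname{Var}\Lambda_{T+1}\lesssim\mu(T^{\nu-2\alpha-\rho}+T^{-2D})\log T.\tag{9}$$

*Proof.* The moment bounds follow from (3). With probability at least $1-T^{-w/2}$, no observation up to time $T^{w/2}$ lies in $Z$. Delete these indices from $\Lambda_t(z)$. The remaining summands are independent and $O(T^{-\alpha w/2})$. By (3), their sum has mean and variance $O(T^{-c})$, uniformly in $t\le T+1$ and $z\in Z$.

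Bernstein's inequality and a union bound give $\max_{t,z}|\Lambda_t(z)|\le u_0/2$ with probability tending to one. On this event, induction on $t$ shows that $f_t=\Lambda_t+B_t$ and $|f_t|\le u_0$ on $Z$. □

**Lemma 4 (An isolated cluster).** *Suppose that $\nu-\alpha>\beta-D$, and that the atoms other than $x^\circ$ form a set $Z\subset[-\sigma_T,\sigma_T]e_1$ of $k+1$ points, with $k$ fixed. Let $g$ be deterministic, with $\sup_Z|g|\le C$ and $\|g\|_t^2\le G$ for $t\le T$, where $G\ge1$. If $D=\infty$, it suffices that $\|g\|_t^2\le G(T/t)^C$.*

*Then there are probability weights $p_1,\dots,p_T$, not depending on $P_{\mathcal X}$, with $\sum_{t>T-N}p_t\ge c$ and*
$$\sum_tp_t\,\mathbb E[J_t(f_t)-\mathcal E_Z(g)]\lesssim\big[GT^{\alpha-\nu}(1+T^{\beta-D})+P_{\mathcal X}(Z)T^{-\alpha}\big]\log T .$$

*Proof.* Lemma 1(ii) gives $\|f_{t+1}-\tilde f_{t+1}\|_t\le\varepsilon_t:=Ce^{-ct^{2\beta}}$. Put $\pi_t=(1+1/t)^\beta(1+\varepsilon_t)$ and $V_t=\mathbb E\|f_t-g\|_t^2$. Using $(x+\varepsilon)^2\le(1+\varepsilon)(x^2+\varepsilon)$ with Lemmas 1 and 2, we get
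$$V_{t+1}\le\pi_t\Big\{(1-\ell_t)\big(V_t-2\eta_t\mathbb E[J_t(f_t)-\mathcal E_Z(g)]\big)+\ell_t\|g\|_t^2+C\eta_t^2P_{\mathcal X}(Z)+\varepsilon_t\Big\}.$$
Let $W_t=\Pi_{t,T}\prod_{j=t}^T\pi_j\asymp(T/t)^\beta\Pi_{t,T}$. Iterating, and using $V_{T+1}\ge0$ and $V_1=\|g\|_1^2$, gives
$$\sum_t(1-\ell_t)\eta_tW_t\,\mathbb E[J_t(f_t)-\mathcal E_Z(g)]\lesssim\sum_tW_t\big[t^{-\nu}(1+\|g\|_t^2)+\eta_t^2P_{\mathcal X}(Z)\big].$$
Take $p_t$ proportional to $(1-\ell_t)\eta_tW_t$. The sum of these numbers is of order $T^{\nu-\alpha}$, both over $t\le T$ and over $T-N<t\le T$. Applying (3) to the right side proves the claim. □

### 4.4 Lower bounds for all schedules

In this subsection $\phi$ is of hinge type and $\theta=\theta(S)>0$. We repeatedly use one consequence of Definition 3. If $\theta'<\theta$, then it is impossible that, for all large $T$, some problem in a fixed $\mathcal P_L$ has $\mathbb E\operatorname{Ex}(f_t)\ge cT^{-\theta'}$ at some $t\in[T/2,T+1]$.

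Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. For $0<\delta\le1$, use
$$F(x)=(1-\psi(x^{(1)}))\operatorname{sign}(x^{(1)})|x^{(1)}|^\omega+\delta\psi(x^{(1)}).\tag{10}$$
These functions are bounded in $C^s$, and $\Delta(x)=|x^{(1)}|$.

Call $(v,w)$ a *test pair* if $v>0$, $w>\tau v$ and $v+w<\theta$. For a test pair we put $\delta=T^{-v}$ and $\mu=T^{-w}$, so that $\mu\le\delta^\tau$.

**Proposition 3.** *Every test pair satisfies*
$$\text{(a) }v<\alpha,\qquad\text{(b) }2v+w<\nu-n\beta,\qquad\text{(c) }v+w<\nu-\alpha-n\beta+D .$$
*Consequently $\theta\le(1+\tau)\alpha$ and $\theta\le\frac{1+\tau}{2+\tau}(\nu-n\beta)$.*

*Proof.* The test pairs form an open set, so weak inequalities suffice. This set is also closed under multiplication by numbers in $(0,1]$.

For $0\le\beta'\le\beta$, the *grid problem* spreads mass $\mu$ uniformly on
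$$Z=[1/2,1]^n\cap\big((1,\dots,1)+T^{-\beta'}\mathbb Z^n\big).$$
It belongs to a fixed $\mathcal P_L$. We have $|Z|\asymp T^{n\beta'}$, and the kernel bound of Lemma 3 holds with $\rho=n\beta'$. If $P(f_{T+1}(z)<0)\ge c$ for all $z\in Z$, then $\mathbb E\operatorname{Ex}(f_{T+1})\gtrsim T^{-v-w}$, which is impossible.

*Step 1: if $v\le\alpha$, then $2v+w\le\nu-n\beta$.* Suppose not. Scaling the pair down if necessary, we may assume $w<\nu$ while the inequality still fails. Choose $\beta'\in[0,\beta]$ with
$$0<\nu-w-n\beta'<2v.$$
Since $v\le\alpha$, Lemma 3 applies to this grid.

Fix $z\in Z$ and write $\Lambda_{T+1}(z)=\sum b_tY_t$, where the $b_t\ge0$ depend only on the covariates. Let $\varsigma^2=\sum b_t^2$. Since $N\mu/|Z|\to\infty$, with probability tending to one the point $z$ is observed in the last $N$ steps. In that case $\varsigma\gtrsim\eta_T$.

The coefficient $b_t$ is negligible unless $t>T_0$, $x_t\in Z$ and $|x_t-z|\le\sigma_t\log T$. The expected number of such indices is $O(\mu T^{\nu-n\beta'}\log^{n+2}T)=o(\delta^{-2})$. By the Markov and Cauchy–Schwarz inequalities, the conditional mean $2r_0\delta\sum b_t$ is $o(\varsigma)$ with probability tending to one.

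Given the covariates and $E_0$, the centered sum has variance of order $\varsigma^2$ and fourth moment $O(\varsigma^4)$. By Hölder's inequality, its negative part has mean at least $c\varsigma$. By the Paley–Zygmund inequality, the centered sum is below $-c'\varsigma$ with probability at least $c'$. Since $P(E_0)\ge c$, Lemma 3 and the bounds on $B_{T+1}$ give $P(f_{T+1}(z)<0)\ge c$, a contradiction.

*Step 2: $v\le\alpha$.* Otherwise, scale the pair so that $v=\alpha$. By Step 1, $W=\lceil T^{2\alpha+w}\rceil=o(N)$. Use the grid with $\beta'=0$, which is a single point $z$, and put $y_t=f_t(z)$.

We first bound $y_t$ from above. Choose $u_1>0$ with $\chi(u_1)\le1/4$. Let $Y'_t$ equal $Y_tI(x_t=z)/4$ if $a_t=1$, and $Y_tI(x_t=z)$ otherwise. Given $x_t=z$, its mean is $\bar p/4-\bar q\le-r_0/4$. Hence $\mathbb Ee^{c\eta_tY'_t}\le1$ for some $c>0$ and all $t$.

While $y_t\ge u_1$, the increment of $y_t$ is at most $\eta_tY_t'$ plus a term controlled by (7). Splitting at the last visit below $u_1$ gives
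$$y_t\le C+\max_{j\le t}\sum_{i=j}^{t-1}\eta_iY'_i .$$
The maximal inequality for nonnegative supermartingales, applied in reverse time, gives a constant $C_1$ with $P(y_t\le C_1)\ge1/2$ for all $t$.

Now let $t_2=T-W+1$ and $\Sigma_j=\sum_{i=j}^T\eta_iY_iI(x_i=z)$ for $t_2\le j\le T+1$. The summands tend to zero uniformly, $W\mu\delta^2\to1$, and $\eta_i/\delta\to\eta_1$. By the invariance principle, these backward sums converge, after rescaling time, to a nondegenerate Brownian motion with drift. The event
$$\Sigma_{t_2}<-C_1-1,\qquad\max_j\Sigma_j<u_0/2$$
therefore has probability at least $c$. It is independent of $y_{t_2}$.

Suppose that this event occurs and that $y_{t_2}\le C_1$. Whenever $y_t\ge-u_0$, we have $Y_t\chi(a_ty_t)\le Y_t$ and $-\ell_ty_t\le\ell_tu_0$. Also $\sum_{t=t_2}^T\ell_t\to0$, and the contributions from $x^\circ$ during this window are negligible.

If $y_t\ge-u_0$ throughout $[t_2,T]$, it follows that $y_{T+1}\le C_1+\Sigma_{t_2}+o(1)<0$. Otherwise, let $j$ be the last index in $[t_2,T]$ with $y_j<-u_0$. Then $y_{T+1}\le-u_0+\Sigma_{j+1}+o(1)<0$. So $P(y_{T+1}<0)\ge c$, a contradiction. This proves (a), and Step 1 now gives (b).

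*Step 3: proof of (c).* Only $D<\infty$ needs proof. Suppose that $v+w>\nu-\alpha-n\beta+D$. By (b),
$$\nu-2\alpha-n\beta-w=2(\nu-\alpha-n\beta-v-w)+(2v+w-\nu+n\beta)<-2D .$$
Lemma 3 applies to the grid with $\beta'=\beta$, and (9) shows that $T^D\Lambda_{T+1}(z)\to0$ in probability, uniformly in $z$. By (8), $P(f_{T+1}(z)<0)\ge c$, a contradiction.

The final assertions follow by letting $(v,w)$ tend to $(\theta,\tau\theta)/(1+\tau)$. □

The next example places a light atom just across the decision boundary from several heavy ones. The heavy atoms keep the iterate nearly constant, so it misses the change of sign.

**Proposition 4.** $\theta\le\kappa\beta$.

*Proof.* Suppose not. Choose $\beta_1>\beta$, $v=\omega\beta_1$ and $w>\xi\beta_1$ so that $v+w<\theta$ and
$$\Gamma:=\nu-\alpha-v-w\ne0.$$
This is a test pair because $\xi\ge\omega\tau$. Let $h=T^{-\beta_1}$, and fix an integer $k\ge2/(\beta_1-\beta)$.

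Let $Z$ consist of $z_i=(2i-1)he_1$ for $0\le i\le k$. Give mass $\mu'$ to each of $z_1,\dots,z_k$ and mass $2^{-k-1}\mu'$ to $z_0$, with total $\mu$. Then $F(z_0)=-\delta$, and $\delta\le F(z_i)\le2k\delta$ for $i\ge1$. Since $\mu\le\min\{h^\xi,\delta^\tau\}$, these problems lie in a fixed $\mathcal P_L$. It suffices to show that $P(f_t(z_0)>0)\ge1/2$ for some $t\in[T/2,T+1]$.

*Case 1: $\Gamma<0$.* By (a), Lemma 3 applies with $\rho=0$. Since $K_t\ge1/2$ on $Z\times Z$,
$$\mathbb E\Lambda_{T+1}(z_0)\gtrsim\delta\mu\sum_t\eta_t\Pi_{t,T}\gtrsim T^\Gamma .$$
By (c), $-D<\Gamma$. By (b), $\nu-2\alpha-w<2\Gamma$. Thus the standard deviation of $\Lambda_{T+1}(z_0)$ and the term $B_{T+1}(z_0)$ are both $o(T^\Gamma)$. Hence $P(f_{T+1}(z_0)>0)\to1$.

*Case 2: $\Gamma>0$.* For $t\le T$, formula (2) gives $|\partial_1^kf_t|\lesssim T\sigma_T^{-k}$. The $k$-th difference of $f_t$ on $Z$ is therefore $O(1/T)$. With $d_i=|f_t(z_i)-u_0|$, this implies
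$$d_0\le2^k\sum_{i\ge1}d_i+O(1/T).\tag{11}$$

Fix $\epsilon>0$. For $i\ge1$, large $T$ and all $u$, we claim that
$$\Phi_{z_i}(u)-\Phi_{z_i}(u_0)\ge f^*(z_i)(|u-u_0|-2\epsilon).$$
For $u\le u_0+\epsilon$ this follows from (4). For larger $u$, the left side equals
$$\bar p(z_i)(\phi(u)-1+u)-f^*(z_i)(u-u_0).$$
Convexity and the definition of $u_0$ give $\phi(u)-1+u\ge c_\epsilon(u-u_0)$ with $c_\epsilon>0$. The claim follows because $f^*(z_i)\to0$.

At $z_0$, inequality (4) gives $\Phi_{z_0}(u)-\Phi_{z_0}(u_0)\ge-2r_0\delta|u-u_0|$. Combining these bounds with (11),
$$\mathcal E_Z(f_t)-\mathcal E_Z(u_0)\ge2r_0\delta\mu'\big(2^{-k-1}d_0-C\epsilon\big).$$

Apply Lemma 4 with $g\equiv u_0$. Its condition on the schedule follows from (c), and Lemma 1(ii) gives $G=O(1)$. The resulting bound is $o(\delta\mu)$, because $\Gamma>0$, $\Gamma>\beta-D$ by (c), and $\alpha>v$. Since $\epsilon$ is arbitrary,
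$$\sum_tp_t\,\mathbb E|f_t(z_0)-u_0|\to0 .$$
Thus $P(f_t(z_0)>0)\ge1/2$ for some $t\in(T-N,T]$. □

**Proposition 5.** $\theta\le b-\zeta\beta$.

*Proof.* Suppose not, and choose $w$ with $(b-\zeta\beta)_+<w<\theta$. Proposition 3 gives $w<\nu$. Use (10) with $\delta=1$, and let $P_{\mathcal X}$ put mass $\mu=T^{-w}$ at $z=e_1$. Fix $0<\epsilon<\min\{1,w/b\}$. In $P^{(t)}_{\mathcal X}$, place this mass

- at $x^\circ$ for $t\le T^\epsilon$;
- at $(1-\sigma_t\log T)e_1$ for $T^\epsilon<t\le T-\lfloor1/\mu\rfloor$;
- at $z$ for all later $t$.

In the first two ranges, the dual distance to $P_{\mathcal X}$ is at most $2\mu$ and $\mu(\sigma_t\log T)^\zeta$, respectively. Both are at most $2t^{-b}$, so the problems lie in a fixed $\mathcal P_L$. The observations at the moving point contribute negligibly to every $f_t(z)$ with $t\le T+1$.

With probability at least $c$, the event $E_0$ occurs, exactly one of the last $\lfloor1/\mu\rfloor$ observations lies at $z$, and its treatment is $-1$. Its contribution to $f_{T+1}(z)$ is then nonpositive. If $D<\infty$, (8) gives $f_{T+1}(z)<0$. If $D=\infty$, the iterate at $z$ is negligible when that observation arrives. The observation then contributes at most $-c\eta_T$, and again $f_{T+1}(z)<0$. Hence $\mathbb E\operatorname{Ex}(f_{T+1})\gtrsim T^{-w}$, a contradiction. □

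### 4.5 Lower bounds for decaying regularization

Here $\gamma>0$ and $\alpha+\gamma<1$, so $D=\infty$. The first example uses the fact that kernel interpolation of a constant can have negative coefficients; compare the negative quadrature weights studied in [7]. Both examples make a convex loss sacrifice part of a finite configuration, an idea familiar from [10].

**Proof of Theorem 2.** Take $F$ constant in $(0,1)$, chosen so that $\chi$ does not equal $\bar q/\bar p$ on an interval. This excludes only countably many values. Then $\Phi=\Phi_x$ has a unique minimizer $u^*>0$.

*A four-point configuration.* Work at bandwidth one, with kernel $K$. Let $z_1=e_1/2$, $z_2=-e_1/2$ and $z_3=e_2/4$. The minimal-norm interpolant of the constant $1$ at these points is
$$I_0=c_1\big(K(z_1,\cdot)+K(z_2,\cdot)\big)+c_3K(z_3,\cdot),\qquad c_3=\frac{1+e^{-1/2}-2e^{-5/32}}{1+e^{-1/2}-2e^{-5/16}}<0 .$$
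Along the second axis,
$$I_0(ue_2)=e^{-u^2/2}\big(2c_1e^{-1/8}+c_3e^{u/4-1/32}\big),$$
which is negative for large $u$. Fix $z_4=ue_2$ with $I_0(z_4)<0$. On $\hat Z=\{z_1,\dots,z_4\}$, with the norm induced by $K$, consider
$$\Psi(y)=m\sum_{i\le3}\Phi(y(z_i))+m'\Phi(y(z_4))+\tfrac12\|y\|^2 .$$

First let $m'=0$. Comparison with $u^*I_0$ shows that the minimizer has norm at most $\|u^*I_0\|$, and that its first three values tend to $u^*$ as $m\to\infty$. By uniqueness of the minimal-norm interpolant, it tends to $u^*I_0$. Fix $m$ so large that its value at $z_4$ is negative. By strong convexity, this persists for a small $m'>0$. Fix such an $m'$ and call the minimizer $g$.

*The marginal.* Place $k_T=\lfloor c\min\{\lambda_T^{-1},(\sigma_T\log T)^{-n}\}\rfloor$ translates of $\sigma_T\hat Z$ in $[0,1]^n$, at mutual distances at least $\sigma_T\log T$. In each copy, give mass $m\lambda_T$ to each of the first three points and mass $m'\lambda_T$ to the fourth. This is possible for small $c$, and $k_T\to\infty$ because $\gamma>0$.

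Fix a copy $Z$ and transport $g$ and $\Psi$ to it. Uniformly for $T_0\le t\le T$,
$$J_t(y)=\lambda_T\big(\Psi(y)+o(1)\|y\|_T^2\big).$$
Since $\Psi(y)-\Psi(g)\ge\frac12\|y-g\|_T^2$, we get $J_t(y)-J_t(g)\ge-o(\lambda_T)$ for all $y$. During this period, observations outside $Z$ have a negligible effect on $Z$.

For $V_t=\mathbb E\|f_t-g\|_t^2$, Lemmas 1 and 2 and the bound $P_{\mathcal X}(Z)\lesssim\lambda_T$ now give
$$V_{t+1}\le(1-\ell_t/2)V_t+o(\ell_t).$$
As $V_{T_0}\lesssim T^2$ and $\sum_{t=T_0}^T\ell_t\gtrsim\log^2T$, we obtain $V_{T+1}\to0$, uniformly over the copies. The fourth point of each copy thus receives the wrong treatment with probability tending to one. Therefore $\mathbb E\operatorname{Ex}(f_{T+1})\gtrsim k_T\lambda_T$.

These problems have constant $f^*>0$ and $\Delta=\infty$, so they lie in a fixed $\mathcal P_L$. □

The DWD target depends on the size of the treatment effect. In the last example, the algorithm fits a small variation in this size and extrapolates it to a wrong sign.

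**Proposition 6.** *Let $\phi=\phi_{dwd}$, $\alpha+\gamma<1$ and $2s\beta<2v<\min\{\alpha,\gamma\}$. For all large $T$, there is an i.i.d. problem in a fixed $\mathcal P_L$, with $f^*\ge r_0/2$ everywhere, such that $\mathbb E\operatorname{Ex}(f_t)\ge cT^{-2v}$ for some $t\in(T-N,T]$.*

*Proof.* Let $\delta=T^{-v}$. For an integer $k\ge2$, define $H$ and $h$ by
$$(H/\sigma_T)^k=\sqrt{\lambda_T}/\delta,\qquad(h/H)^{k-1}=\delta .$$
Both $H/\sigma_T$ and $h/H$ tend to zero polynomially. Since $v>s\beta$, we can fix $k$ so large that $\delta\le h^s$.

Let $Z$ consist of $z_i=ihe_1$ for $1\le i\le k$, each of mass $1/(2k)$, and of $z_0=He_1$, of mass $c_0\delta^2$. The constant $c_0>0$ is chosen below.

For $F>0$, the minimizer of the conditional risk is $u_0((2+F)/(2-F))^{1/(d+1)}$. This is a local diffeomorphism in $F$. Let $u^*>u_0$ be its value at $F=1/2$, and set
$$g(u)=u^*-(u^*+1)(u/H)^{k-1}.$$
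Then $g(z_0)=-1$ and $g(z_i)=u^*+O(\delta)$ for $i\ge1$.

Add to the constant $1/2$ a total of $k$ disjoint smooth bumps, of width $h$ and height $O(\delta)$, so that the resulting $F$ makes $g(z_i)$ the minimizer of $\Phi_{z_i}$ for each $i\ge1$. Then $F\ge1/4$ and $\|F\|_{C^s}=O(1)$. Since $\phi''>0$ near $u^*$,
$$\Phi_{z_i}(u)-\Phi_{z_i}(g(z_i))\ge c\min\{1,|u-g(z_i)|^2\}\qquad(i\ge1).\tag{12}$$

Let $y\in\mathbb R^Z$ have $y(z_0)\ge0$, and let $t\le T$. Extend $y$ by Lemma 1(ii), and apply Lagrange's formula with remainder to $y-g$ at the nodes $z_1,\dots,z_k$. Because $g^{(k)}=0$,
$$1\le|(y-g)(z_0)|\lesssim\Big(\frac Hh\Big)^{k-1}\max_{i\ge1}|(y-g)(z_i)|+\Big(\frac H{\sigma_T}\Big)^k\|y\|_t .$$
By the choice of $H$ and $h$, this means
$$\max_{i\ge1}|(y-g)(z_i)|+\sqrt{\lambda_T}\|y\|_t\gtrsim\delta.$$
Together with (12) and $\lambda_t\ge\lambda_T$, it follows that every $y\in\mathbb R^Z$ satisfies
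$$J_t(y)-\mathcal E_Z(g)\ge c_2\delta^2I(y(z_0)\ge0)-Cc_0\delta^2,$$
where $c_2>0$ and $C$ do not depend on $c_0$.

Lemma 1(ii) gives $\|g\|_t\lesssim(\sigma_t/H)^{k-1}$. Lemma 4 therefore applies with $G=C(\sigma_T/H)^{2k-2}$, and its bound is
$$O\big((\delta^2H^2/\sigma_T^2+T^{-\alpha})\log T\big)=o(\delta^2).$$
Thus $\sum_tp_tP(f_t(z_0)\ge0)\le Cc_0/c_2+o(1)$. For small $c_0$, some $t\in(T-N,T]$ has $P(f_t(z_0)<0)\ge1/2$. Then $\mathbb E\operatorname{Ex}(f_t)\gtrsim\delta^2$. □

### 4.6 Convergence rates

**Proof of Theorem 1.** Propositions 3, 4 and 5 give the inequality. If $\gamma=0$ and $\alpha<1$, then $\nu=\alpha$ and the fourth term of the minimum is redundant. Proposition 1 gives equality when the minimum is positive. Otherwise both sides are zero. □

**Proof of Corollary 1.** Since $\nu\le1$, Theorem 1 bounds $\theta(S)$ by
$$\max_{\beta>0}\min\Big\{\kappa\beta,\ \frac{1+\tau}{2+\tau}(1-n\beta),\ b-\zeta\beta\Big\}.$$
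The maximum occurs where the increasing term first meets one of the decreasing terms, which gives the stated value. The equality case of Theorem 1 approaches it as $\alpha\uparrow1$. □

**Proof of Theorem 3.** Theorems 1 and 2 give $\theta(S)\le(\min\{\alpha,\gamma-n\beta,\kappa\beta\})_+$. If $\phi=\phi_{dwd}$ and $\theta(S)>2s\beta$, choose $v$ with $2s\beta<2v<\theta(S)$. Proposition 6 then contradicts the definition of $\theta(S)$. Hence $\theta(S)\le\Theta$. When $\Theta>0$ and $b\ge\Theta+\gamma+\zeta\beta$, Proposition 2 gives the reverse inequality. □

**Proof of Corollary 2.** If $\Theta>0$, then $1>\alpha+\gamma\ge2\Theta+n\Theta/\kappa_\phi$. Conversely, take
$$\alpha=\kappa_\phi\beta,\qquad\gamma=(\kappa_\phi+n)\beta,\qquad\beta\uparrow1/(2\kappa_\phi+n).$$
Since $\kappa_\phi\ge\zeta$ and $n\ge2$, we have $\Theta+\gamma+\zeta\beta<5/4$, so Theorem 3 applies. By Corollary 1, the supremum for $\gamma=0$ is $\kappa/(2\kappa+n)$. □

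## §5 Discussion

For hinge-type losses, Corollary 1 gives the limit of what retuning the polynomial schedule of ROOWL can achieve under Assumptions 1–4. A constant regularization parameter approaches this limit. In the setting of Corollary 2, decaying regularization also approaches it for the hinge loss, but falls short for the DWD loss whenever $2s<\kappa$.

All lower bounds here concern uniform rates. The hard marginals are finitely supported and depend on the schedule and the horizon, so faster rates may hold for a fixed problem or under density assumptions. For individual schedules with $\gamma>0$, we have not determined the exponent in general when $\tau>0$, $n=1$, $\alpha+\gamma\ge1$ or $b<\Theta+\gamma+\zeta\beta$. The exact exponents for the least squares and $q$-norm SVM losses also require other arguments, since our proofs use that the loss is affine near the origin.
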